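# The Budget Problem for an Arbitrary Linear Program: Strongly Polynomial Reductions for a Fixed Number of Budgets

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the effect of adding budget constraints to a linear program that one already knows how to solve. For any explicitly given polytope with real coefficients, the problem with one budget is reduced, in strongly polynomial time, to finding primal and dual optima over the same polytope. The same routine reduces optimization with a constraint matrix A to feasibility problems with upper and lower bounds for A and its transpose.

Consequently, if these feasibility problems have strongly polynomial algorithms, so has every linear program whose matrix is A plus a given matrix of fixed rank. This covers flows with gains under any fixed number of side constraints and side variables.

## 1. Introduction

Suppose that a linear program can be solved in a number of arithmetic operations polynomial in its dimensions alone. Is this still possible once a budget is imposed?

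Fulkerson [1] observed that the problem of spending a budget on the links of a network is not of transportation type, and yet is solved by mixing the solutions of two related problems that are. He solved the related problems, in turn, by maximal flow computations. We show that both reductions can be made strongly polynomial for every real matrix.

- Optimization over an explicitly given polytope cut by one hyperplane reduces to optimization over the polytope. The latter is a black box returning primal and dual solutions (Theorem 1).
- Optimization with the matrix A + UV, where U has k columns and A, U, V are given, reduces to feasibility problems with bounds for A and Aᵀ. For an m × n matrix the reduction takes $(m+n)^{O(k+1)}$ operations (Theorem 3).

Earlier reductions of the first kind restrict either the subroutine or the polytope. Parametric search, due to Megiddo [2] and extended to several rows and columns by Norton, Plotkin and Tardos [3], simulates a subroutine whose comparisons are linear in the parameters. Toledo [4] allows polynomial comparisons of low degree. Radzik's analysis of Newton's method [5], sharpened in [6], allows any subroutine but uses the combinatorial form of the vertices.

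The second reduction appears to be new even for k = 0, since the usual passage from optimization to feasibility changes the matrix. For matrices with two nonzero entries per column, dual feasibility was shown strongly polynomial by Megiddo [7] and primal feasibility by Végh [8]. Optimization was settled in 2024 by Dadush, Koh, Natura, Olver and Végh [9], by following the central path; see also [10, 11]. We obtain their theorem from [7, 8] and extend it to any fixed number of additional rows and columns. To our knowledge the extension was not known for even one budget. With one additional column, following the central path can take exponentially many steps (Theorem 4).

The method keeps upper bounds on the coordinates of an optimal solution and improves them one at a time, as in Chubanov's algorithm [12]. It tries to square the progress already made, which is the doubling search of [13] applied to logarithms. The analysis rests on a lemma that limits repeated squaring among rational expressions of low degree. This is a multiplicative counterpart of a lemma of Goemans [5]. We also borrow rounding to small data from Tardos [14], and the use of basic solutions to control the size of numbers from [9]. Our polynomials are large and their degree grows with k, so the results do not settle general linear programming.

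Sections 2 and 3 formulate the problems. Section 4 states the algorithm, Section 5 gives an example, and Section 6 contains the theorems and proofs.

## 2. The Budget Problem

Let link e of a network have capacity $\kappa_e$, and let it deliver $\gamma_e x_e$ units when $x_e$ units enter it. Capacity can be bought on single links, in amounts $y_e$, or through k projects, at levels $\tau_l$, each of which affects many links. There are k budgets. We are to maximize the amount φ delivered to the sink, in nonnegative variables, subject to

$$\sum_{e\text{ into }i}\gamma_ex_e-\sum_{e\text{ out of }i}x_e=\begin{cases}\varphi& i\text{ the sink},\\0& i\text{ an intermediate node},\end{cases}\tag{1a}$$

$$x_e-y_e-\sum_l p_{le}\tau_l\le\kappa_e,\tag{1b}$$

$$\sum_e a_{je}y_e+\sum_l a'_{jl}\tau_l\le\beta_j\qquad(j=1,\dots,k).\tag{1c}$$

The problem of [1] has unit gains, one budget and no projects.

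Insert slack variables in (1b), and add the equation for e to the equation, if any, of its tail. Apart from the budget rows and project columns, each column then has at most two nonzero entries. Thus (1) is an instance of

$$\text{minimize } c\cdot x\quad\text{subject to}\quad \ell\le x\le u,\qquad \ell'\le (A+UV)x\le u',\tag{2}$$

with such a matrix A and with UV of rank at most 2k. In (2) we shall allow any real A, and bounds may be infinite.

The basic case is that of a single budget:

$$\text{minimize } c\cdot x\quad\text{subject to}\quad x\in P,\quad d\cdot x=\beta,\tag{3}$$

where $P=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}$ is nonempty and bounded. An inequality budget that is violated by an optimum over P may be replaced by an equation.

A reduction is *strongly polynomial* if it has two properties. It uses a number of arithmetic operations, comparisons and subroutine calls polynomial in the dimensions. On rational data, its numbers have size polynomial in the size of the data and of the subroutine's answers.

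Besides Gaussian elimination, we use two known strongly polynomial procedures for programs in standard form. A feasible solution can be replaced by a basic one that is no worse, if the objective is bounded below. A pair of optimal primal and dual solutions can be converted to a basis that is both primal and dual feasible [15].

## 3. The Related Problems

A *related problem* for (3) is to minimize some linear function over P and return optimal primal and dual solutions. Let R(λ) be the one with objective c + λd, and put

$$\operatorname{gap}_\lambda(x)=(c+\lambda d)\cdot x-\min_{x'\in P}(c+\lambda d)\cdot x'\qquad(x\in P).$$

This is convex in λ. If $z=c+\lambda d-A^Ty\ge0$, then $\operatorname{gap}_\lambda(x)\le z\cdot x$, with equality when y is optimal. We call z a *dual slack*.

Suppose $x^-$ and $x^+$ solve the same R(λ), and $d\cdot x^-\ge\beta\ge d\cdot x^+$. Then a convex combination of them solves (3). A dual solution of R(λ), with multiplier −λ for the budget, solves the dual of (3).

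The feasibility problems we need are the *range systems* for A. Such a system asks for an x with

$$\ell\le x\le u,\qquad \ell'\le Ax\le u',\tag{4}$$

or for the report that there is none.

Let $a\in\mathbb R^N$ list all the data of the problem at hand. A number is *D-simple* if it equals f(a)/g(a), where g(a) ≠ 0 and f, g are integer polynomials of degree at most D, each with coefficients whose absolute values sum to at most $2^D$. We say *simple* when D is bounded by a fixed polynomial in N. By Cramer's rule, the coordinates of basic solutions are simple. So are numbers formed from these and the data by a bounded number of quotients and inner products.

A sequence of simple numbers can be halved exponentially many times, as Section 5 shows. Geometric convergence is therefore not enough. It will turn out, however, that a sequence of simple numbers can be *squared* only polynomially many times. The algorithm is arranged so that every trial, successful or not, contributes a term to such a sequence.

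## 4. The Algorithm

There is an unknown *target* $s\ge0$ with ν simple coordinates. A *test* takes a positive trial vector w and ends in one of three ways.

- *Solution:* the problem is solved.
- *Improvement:* it returns an index i and a positive simple number v′ with $2s_i\le v'\le w_i$.
- *Refutation:* this is allowed only if $s_i>2w_i$ for some i. The index is not revealed.

We start with a positive simple vector $v\ge2s$ and a reference vector $v^\circ=v$.

**Step A** (Trial). Put $w_i=v_i^2/(2v_i^\circ)$ for every i, and apply the test. Stop on solution, go to Step B on improvement, and go to Step C on refutation.

**Step B** (Bound change). Replace $v_i$ by v′ and return to Step A.

**Step C** (Reference change). Replace $v^\circ$ by v and return to Step A.

We use this routine with two different tests.

### The budget test

*Preparation.* Minimize and maximize d·x over P to check that (3) is feasible. Maximize each coordinate, and delete the columns that vanish on P together with any redundant rows. Optimal pairs for the original related problems restrict to optimal pairs for the reduced ones. Once the final λ is known, one more call supplies a dual solution for the original matrix.

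If d is now in the row space of A, the budget is redundant. Otherwise take a basic optimal dual solution of (3), with budget multiplier $-\lambda^*$. The target is its slack $z^*$, which is an optimal dual slack for $R(\lambda^*)$.

To *probe* at λ, find an optimal basis of R(λ), its vertex x, and the interval of parameters on which this basis is optimal.

- If d·x = β, stop.
- If d·x > β, the right end of the interval is a lower bound for $\lambda^*$.
- If d·x < β, the left end is an upper bound.

Keep the best bounds $\lambda^-,\lambda^+$ and their vertices $x^-,x^+$. Stop if $\lambda^-=\lambda^+$.

Probe first at 0. If this gives a lower bound, probe at $(2+\lambda^-)^2$ repeatedly until an upper bound appears. The other case is symmetric.

For a vertex x, put

$$g(x)=\max\{\operatorname{gap}_{\lambda^-}(x),\ \operatorname{gap}_{\lambda^+}(x)\}.\tag{5}$$

Whenever we meet an x with g(x) = 0, we stop, since x can be combined with one of $x^-,x^+$ to solve (3). The initial bound is $v_i=2g(x)/x_i$, where x is a vertex maximizing $x_i$.

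*The test.*

(a) Find h minimizing $\sum_i(w_ih_i)^2$ subject to Ah = 0 and d·h = 1. Put $\rho=-c\cdot h$ and $\Delta=\sum_iw_i|h_i|$.

(b) Probe at ρ − 3Δ and ρ + 3Δ. Report refutation unless the first probe gives a lower bound and the second an upper bound. Then probe at midpoints until $\lambda^+-\lambda^-\le\Delta/(4n^2)$.

(c) Find a vertex x minimizing $(c+\lambda^-d-w/(4n))\cdot x$ over P. Choose i maximizing $w_ix_i$, and return i and $v'=2g(x)/x_i$.

### The feasibility test

Here the problem is a program in standard form with n variables. Its primal solutions and dual slacks are

$$\mathcal P=\{x\ge0:Ex=b\},\qquad \mathcal D=\{z\ge0:z-c\in\operatorname{im}E^T\}.$$

The data include strictly positive points $\bar x\in\mathcal P$ and $\bar z\in\mathcal D$. The subroutine finds a point of 𝒫, or of 𝒟, between given coordinate bounds, if one exists.

The target is a basic optimal pair $(x^*,z^*)$. The initial bounds for $x_j^*$ and $z_j^*$ are $2\bar x\cdot\bar z/\bar z_j$ and $2\bar x\cdot\bar z/\bar x_j$. Write the trial vector as (w, w′), and put

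$$\varepsilon=\frac1{64n^4},\qquad \delta=\frac{\varepsilon^2}{72n^2}.$$

(a) Choose i maximizing $w_iw_i'$, and call the maximum μ. Change variables to

$$\xi_j=\frac{x_jw_j'}{2\mu},\qquad \zeta_j=\frac{z_j}{2w_j'}.$$

Let Π be the orthogonal projection onto the image of ker E in the variables ξ. The affine conditions defining 𝒫 and 𝒟, and the condition x·z = 0, take the form

$$(I-\Pi)\xi=p,\qquad \Pi\zeta=q,\qquad p\cdot\zeta+q\cdot\xi=0.\tag{6}$$

Report refutation if $\|p\|^2>n$ or $\|q\|^2>n$.

(b) By bisection, round every coefficient and right-hand side in (6) to a multiple of δ, with error at most δ. Let K be the set of $(\xi,\zeta)\in[0,1]^{2n}$ satisfying each rounded equation to within 3nδ. Report refutation if K is empty. Otherwise maximize each of the 2n coordinates over K. These programs have size polynomial in n, so any polynomial algorithm will do.

(c) Ask for $x\in\mathcal P$ and $z\in\mathcal D$ whose scaled coordinates are at most these maxima. Report refutation if either does not exist. Replace x and z by basic solutions without increasing x·z, and put g = x·z. Stop if g = 0.

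(d) Ask for solutions of the two systems

$$x'\in\mathcal P,\qquad z_jx_j'\le2g\ \text{ for all }j,\qquad x_i'\ge4ng/w_i',\tag{7a}$$

$$z'\in\mathcal D,\qquad x_jz_j'\le2g\ \text{ for all }j,\qquad z_i'\ge4ng/w_i.\tag{7b}$$

If (7a) has a solution, then $(x',1)/x_i'$ is feasible for

$$Ex''=\theta b,\qquad x_i''=1,\qquad (x'',\theta)\ge0.$$

Replace it by a basic solution without increasing z·x″. Stop if z·x″ = 0, and otherwise return 2z·x″ as the new bound for $z_i^*$.

If (7a) has no solution, use (7b) in the same way to obtain a bound for $x_i^*$. For this purpose 𝒟 is written in standard form, by means of a basis of ker E.

## 5. An Example

We adapt Zadeh's doubling construction [16] to networks with gains. Flow may be discarded at any node. Let $f_h(t)$ be the most that the h-th network can deliver from a supply t.

We construct the networks so that $f_h$ has $L=2^h$ increasing linear pieces and is constant afterward. Piece j, for $0\le j<L$, has length $2^j$ and slope $4^{-j}$. The total length is $G=2^L-1$, and the total rise is $H=2-2^{1-L}$.

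For h = 0, take one link of capacity 1 and gain 1. Given the h-th network, with source S and sink T, add a new source S′, a new sink T′, and the following links, where $\omega=2^{1-2L}$.

| Link | Gain | Capacity |
|---|---|---|
| S′S | 1 | G |
| TT′ | 1 | H |
| S′T | ω | ∞ |
| ST′ | ω | ∞ |

If α units enter S′S and p ≤ α of them enter the old network, the amount that can be delivered is

$$\min\{H+\omega(\alpha-p),\ \ f_h(p)+\omega(t-p)\}.$$

It is best to take α = min(t, G). The first term decreases with p. The second increases, because all slopes of $f_h$ on [0, G] exceed ω.

Hence $f_{h+1}(t)=f_h(t)$ for t ≤ G. For G ≤ t ≤ G + H/ω the two terms are equal at the optimum, so that

$$f_h(p)=H-\omega(t-G),\qquad f_{h+1}(t)=H+\omega(G-p).$$

The old pieces are now undone in reverse order. Undoing piece j uses $2^{2L-1-j}$ units and delivers $2^{-(2L-1-j)}$, which is the required piece number 2L − 1 − j. After this $f_{h+1}$ is constant.

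Thus 4h + 1 links give $2^h$ geometrically decreasing slopes. The data have on the order of $2^h$ binary digits.

## 6. Theorems and Proofs

**Lemma 1.** *Let $R_1,\dots,R_q$ be D-simple in N real numbers, with $R_1\ge2$ and $R_{j+1}\ge R_j^2$. Then $q\le(N+1)p$, where*

$$p=2+\lceil (N+1)\log_2((N+2)D)\rceil .$$

*Proof.* We use the pigeonhole argument of Siegel's lemma. Suppose q > (N+1)p. Put $B=2^p$ and $S_l=R_{1+lp}$ for l = 0, …, N+1. Then $S_{l+1}\ge S_l^B$, and induction gives

$$S_l\ge2\prod_{j<l}S_j^{B-1}.$$

Order the products $S^\alpha=\prod_lS_l^{\alpha_l}$, for $\alpha\in\{0,\dots,B-1\}^{N+2}$, by the value of $\sum_l\alpha_lB^l$. By the last inequality, each is at least twice its predecessor. Their $2^{B^{N+2}}$ subset sums are therefore distinct.

Write $S_l=f_l(a)/g_l(a)$, and define the integer polynomials

$$F_\alpha=\prod_lf_l^{\alpha_l}g_l^{B-1-\alpha_l}.$$

The value $F_\alpha(a)$ is $S^\alpha$ times a nonzero number independent of α. So the subset sums of the $F_\alpha$ are distinct polynomials.

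Put C = (N+2)DB. Each $F_\alpha$ has degree less than C and coefficients at most $2^C$ in absolute value, and there are at most $2^C$ indices α. A subset sum is thus described by $C^N$ integers of absolute value at most $2^{2C}$. There are at most $2^{3C^{N+1}}$ such polynomials. But

$$3C^{N+1}=3((N+2)D)^{N+1}B^{N+1}<B^{N+2},$$

a contradiction. ∎

Let $Q=O(N^2\log N)$ be the bound of Lemma 1, with D large enough to cover twice the quotient of any two of the simple numbers in use.

**Lemma 2.** *Steps A, B, C reach a solution within $(\nu Q+1)^2$ tests.*

*Proof.* Call the tests made with one reference vector a *phase*. We always have $2s\le v\le v^\circ$, and v never increases.

An improvement at index i gives

$$\frac{2v_i^\circ}{v'}\ \ge\ \frac{2v_i^\circ}{w_i}=\Big(\frac{2v_i^\circ}{v_i}\Big)^2 .$$

The number $2v_i^\circ/v_i$ begins each phase at 2. By Lemma 1, a phase has at most Q improvements at each index, and hence at most νQ + 1 tests.

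If a phase ends in refutation, charge it to an index i with $s_i>2w_i=v_i^2/v_i^\circ$. Then $s_i>0$ and

$$\Big(\frac{v_i}{s_i}\Big)^2<\frac{v_i^\circ}{s_i}.$$

List the values of $v_i/s_i$ at the ends of the phases charged to i, in reverse order of time. Each is at least 2, and each is at least the square of the one before it in the list. By Lemma 1 there are at most Q of them. Hence there are at most νQ + 1 phases. ∎

Only simple numbers are kept from one test to the next, and they are computed afresh from the data and the bases that define them. Each test uses a bounded number of stages of the procedures in Section 2, together with probes and bisections. So the sizes of numbers do not accumulate.

**Theorem 1.** *For every nonempty bounded $P=\{x\ge0:Ax=b\}$, problem (3) has a strongly polynomial reduction to its related problems. The reduction finds optimal primal and dual solutions, or detects infeasibility, with $O(n^2N^4\log^3N)$ calls.*

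*Proof.* The number $\lambda^*$ maximizes

$$\psi(\lambda)=\min_{x\in P}\{c\cdot x+\lambda(d\cdot x-\beta)\}.$$

If x solves R(λ′) and d·x > β, then ψ(λ) < ψ(λ′) for every λ < λ′. So $\lambda^*\ge\lambda'$. This and the symmetric statement justify the probes, and show that the recorded endpoints are finite.

Each recorded endpoint is the zero of a reduced cost, so it is simple. The initial probes at least square $2+|\lambda^\pm|$ each time, and they number O(Q) by Lemma 1. The quantity g(x) in (5) is simple, since

$$\operatorname{gap}_{\lambda^\pm}(x)=(c+\lambda^\pm d)\cdot(x-x^\pm).$$

Convexity in λ gives

$$z_i^*x_i\le z^*\cdot x=\operatorname{gap}_{\lambda^*}(x)\le g(x).$$

Hence the initial bounds, and all returned bounds, are at least $2z_i^*$.

Next consider refutation. Since Ah = 0 and d·h = 1,

$$z^*\cdot h=(c+\lambda^*d)\cdot h=\lambda^*-\rho.$$

If $z^*\le2w$, then $|\lambda^*-\rho|\le2\Delta$. As Δ > 0, part (b) does not report refutation. When it continues, the interval has length at most 6Δ, so O(log n) further probes suffice.

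It remains to show that $v'\le w_i$. Define

$$\tilde d_j=\frac{w_j^2h_j}{\sum_l(w_lh_l)^2}.$$

The optimality condition for h says that $\tilde d-d$ is in the row space of A. Since $|w_jh_j|\le\Delta$ and $\sum_l(w_lh_l)^2\ge\Delta^2/n$, we have $|\tilde d_j|\le nw_j/\Delta$.

Let $z^0$ be an optimal dual slack for the problem in (c), so that $z^0\cdot x=0$. For $\lambda^-\le\lambda\le\lambda^+$, put

$$z=z^0+\frac{w}{4n}+(\lambda-\lambda^-)\tilde d .$$

The last term is at most w/(4n) in absolute value, coordinate by coordinate. Thus z is nonnegative and is a dual slack for R(λ). It follows that

$$\operatorname{gap}_\lambda(x)\le z\cdot x\le\frac{w\cdot x}{2n}\le\frac{w_ix_i}2 .$$

Here $x_i>0$, because a bounded P containing 0 would be {0}, a case removed in the preparation. So $2g(x)/x_i\le w_i$. The test is valid, and Lemma 2 applies. ∎

**Theorem 2.** *Given strictly positive points of 𝒫 and 𝒟, finding an optimal pair has a strongly polynomial reduction to finding points of 𝒫 and of 𝒟 between coordinate bounds.*

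*Proof.* For $x,x'\in\mathcal P$ and $z,z'\in\mathcal D$, orthogonality of x − x′ and z − z′ gives

$$x\cdot z'+x'\cdot z=x\cdot z+x'\cdot z'.\tag{8}$$

Applied to $(\bar x,\bar z)$ and $(x^*,z^*)$, this justifies the initial bounds.

The change of variables has $x_jz_j=4\mu\,\xi_j\zeta_j$, so it preserves orthogonality of the primal and dual directions. For all ξ and ζ,

$$\xi\cdot\zeta=((I-\Pi)\xi)\cdot\zeta+\xi\cdot(\Pi\zeta).\tag{9}$$

These facts give the form (6).

Suppose $x^*\le2w$ and $z^*\le2w'$. Then the scaled target lies in the unit cube and satisfies (6), so $\|p\|^2$ and $\|q\|^2$ are at most n. On the cube, rounding changes the residual of an equation by at most 3nδ. Hence the scaled target lies in K, and the target satisfies both requests in (c). No refutation is reported in this case, as required.

Now suppose that the test passes (c). We make no assumption about the trial vector. Every point of K satisfies the exact equations (6) to within 6nδ. By (9), it satisfies

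$$\xi\cdot\zeta\le(2n+1)\,6n\delta\le\varepsilon^2/4 .$$

For each j, one of $\max_K\xi_j$ and $\max_K\zeta_j$ is therefore at most ε. Otherwise the midpoint of two maximizers would violate this inequality. The pair found in (c) consequently has

$$g\le4n\varepsilon\mu=\frac{\mu}{16n^3}.\tag{10}$$

Let g > 0. Both feasible sets have positive points, so the central path contains a pair $(x^c,z^c)$ with $x_j^cz_j^c=g/n$ for all j. By (8), $x^c\cdot z+x\cdot z^c=2g$. Thus $x^c$ and $z^c$ satisfy the upper bounds in (7). If both violated the lower bounds, we would have

$$\frac gn=x_i^cz_i^c<\frac{16n^2g^2}{\mu},$$

contrary to (10). So one of the two systems is solvable. By symmetry assume it is (7a). Then

$$z\cdot x''\le \frac{z\cdot x'}{x_i'}\le \frac{w_i'}2 .$$

Write $z=c-E^Ty$ and $z^*=c-E^Ty^*$. We have

$$(z-z^*)\cdot x''=\theta\, b\cdot(y^*-y)\ge0,$$

and hence $z_i^*\le z^*\cdot x''\le z\cdot x''$. The number z·x″ is simple, because z and x″ are basic solutions of systems that do not involve the trial vector.

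Finally, suppose z·x″ = 0. If θ were 0, we would have $z\cdot x''=\bar z\cdot x''>0$. So θ > 0, and (x″/θ, z) is an optimal pair. The test is valid, and Lemma 2 applies. ∎

**Theorem 3.** *Let A, U, V be given real matrices of sizes m × n, m × k and k × n, where 0 ≤ k ≤ min(m, n). Problem (2) can be solved, or found infeasible or unbounded, with $(m+n)^{O(k+1)}$ arithmetic operations and calls to range systems for A and Aᵀ. For fixed k the reduction is strongly polynomial.*

*Proof.* Range systems for [A, −I] and its transpose reduce to those for A and Aᵀ, by adding or intersecting intervals. After inserting slack variables, we may therefore take the constraints of (2) to be bounds and equations. With a free vector τ, the equations become

$$Ax+U\tau=b,\qquad Vx-\tau=0.$$

Their matrix is A bordered by k rows and k columns.

To treat rows and columns alike, let Γ(A) be the following problem. Given b, c and bounded nonempty boxes X and Y, find a saddle point of

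$$\min_{x\in X}\ \max_{y\in Y}\ \ c\cdot x+y\cdot(b-Ax).$$

After a translation, X = [0, u] and Y = [−f′, f]. Saddle points correspond to optimal pairs of the program

$$\text{minimize } c\cdot x+f\cdot r+f'\cdot r'\quad\text{subject to}\quad Ax+r-r'=b,\quad x+\hat x=u,\tag{11}$$

in nonnegative variables. Its dual slacks satisfy

$$z_r=f-y,\qquad z_{r'}=f'+y,\qquad z_x-z_{\hat x}=c-A^Ty.\tag{12}$$

*(i) Γ(A) reduces to range systems.* Substitute out every coordinate whose interval is a single point. Range systems for the remaining submatrix and its transpose are special cases of those for A and Aᵀ.

Take x and y at the centers of their boxes. Choosing r, r′ and $z_x,z_{\hat x}$ positive, with the required differences, gives a strictly positive pair. Bounds on the variables of (11) amount to bounds on x and Ax. By (12), bounds on the dual slacks amount to bounds on y and Aᵀy. So Theorem 2 applies.

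*(ii) Adding a row multiplies the work by a polynomial.* Let A′ be A with one more row, and consider (11) for A′. Choose a number R exceeding the absolute value of every residual over X, and impose r, r′ ≤ R.

Since f + f′ ≥ 0, lowering each pair $r_j,r_j'$ by its minimum preserves optimality and makes the new bounds slack. Hence an optimal pair of the bounded program still gives a saddle point. The bounded program has the form (3), with the last equation as its budget.

We show that each related problem is solved by one call to Γ(A). The two variables r, r′ of the last row are then constrained only by their bounds. Costs on the slacks of bounds can be absorbed into the other costs. So the objective has the form in (11), except that $f_j+f_j'$ may be negative.

Let $Y_j$ be the interval with endpoints $-f_j'$ and $f_j$, in whichever order they occur. Find a saddle point (x, y), and put e = b − Ax. Writing $e_j^\pm$ for the positive and negative parts, set

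$$(r_j,r_j')=\begin{cases}(e_j^+,\ e_j^-)&\text{if } f_j+f_j'\ge0,\\ (R-e_j^-,\ R-e_j^+)&\text{otherwise.}\end{cases}$$

The reduced costs $f_j-y_j$ and $f_j'+y_j$ are both nonnegative in the first case and both nonpositive in the second. Also, $y_j$ is the upper end of $Y_j$ when $e_j>0$, and the lower end when $e_j<0$. Thus every variable with positive reduced cost is at its lower bound, and every variable with negative reduced cost is at its upper bound. We have an optimal primal and dual pair, and Theorem 1 reduces Γ(A′) to Γ(A).

*(iii) The same holds for a column.* Exchanging the two players identifies Γ(A) with Γ(−Aᵀ). After 2k applications of (ii), we can therefore solve Γ for the bordered matrix within the stated bound.

*(iv) The boxes can be removed.* Replace the infinite bounds of the linear program by ±M, and let every $Y_j$ be [−M, M]. Start with an M ≥ 2 exceeding all finite bounds in absolute value. In (11) the matrix is independent of M, while the costs and right-hand sides are affine in M.

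Find an optimal basis, and the right end M′ of the interval of M on which it remains optimal. If M′ is finite, it is simple in the original data, and we repeat with $M=(M')^2$. By Lemma 1, after O(Q) repetitions we have a basis that is optimal for all larger M.

Suppose the linear program has an optimal pair. For large M this gives an optimal pair of (11) in which y is interior to Y and the artificial bounds on x are slack. By complementary slackness, the solution given by our basis then has r = r′ = 0 and zero multipliers on the artificial bounds. These quantities are affine in M, so they already vanish at the current M.

Conversely, if they vanish, the current solution is optimal for the linear program. If they do not, there is no optimum, and a second run with c = 0 distinguishes infeasibility from unboundedness. ∎

**Corollary.** *For each fixed k, problem (2) is solvable in strongly polynomial time when A, U, V are given and A has at most two nonzero entries in each column, or at most two in each row. In particular this holds for problem (1) with a fixed number of budgets and projects.*

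*Proof.* We use two published results. Feasibility of linear inequalities with at most two variables each is strongly polynomial [7]. So is feasibility of Ax = b, x ≥ 0, when A has at most two nonzero entries per column [8].

Of the range systems for A and Aᵀ, one is of the first kind. The other is brought to the second kind by inserting slacks, shifting or splitting variables, and treating upper bounds by the row operation of Section 2. Apply Theorem 3. ∎

We finish by showing that the corollary cannot be obtained by following the central path of the full program. Lower bounds of this type for general linear programs are due to Allamigeon, Benchimol, Gaubert and Joswig [17]. The comparison with the largest value of a coordinate at a given gap is from [10].

**Theorem 4.** *For each h ≥ 1 there is a program in standard form with n = O(h) variables that has positive primal and dual points, and at most two nonzero entries in every column but one, with the following property. Let 0 < η ≤ 1, and let a polygonal curve of feasible pairs satisfy $x_iz_i\ge\eta\,x\cdot z/n$ for all i. If x·z passes from at least 1 to at most $4^{-2^h}$ along the curve, then it has $\Omega(2^h/\log(n/\eta))$ segments.*

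*Proof.* Take the h-th network of Section 5 with supply 1, and multiply all finite capacities by a variable τ ∈ [0, 1]. Minimize Hτ − φ, where φ is the amount delivered. After the row operations of Section 2, only the column of τ has more than two nonzero entries.

The network is acyclic and flow may be discarded, so the feasible set is bounded and has a positive point. Boundedness gives a positive dual point.

For fixed τ > 0, the least objective value is $\sigma(\tau)=\tau(H-f_h(1/\tau))$. This function is convex and nonnegative, with σ(0) = 0. For $1\le j<2^h$, put $\tau_j=1/(2^j-1)$ and $\sigma_j=\sigma(\tau_j)$. Section 5 gives

$$2^{-j}\le\tau_j\le2^{1-j},\qquad 4^{-j}\le\sigma_j\le4^{1-j}.$$

By convexity, $\tau_j$ is the largest τ attainable with objective value at most $\sigma_j$.

Let (x, z) be a point of the curve with $x\cdot z=\sigma_j$. A feasible x′ with τ-coordinate $\tau_j$ and objective value $\sigma_j$ has $x'\cdot z\le2\sigma_j$. Hence $z_\tau\le2\sigma_j/\tau_j$, and

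$$\frac{\eta\,\tau_j}{2n}\le x_\tau\le\tau_j .$$

Along a segment, both x·z and $x_\tau$ are affine. Suppose one segment passes through the gaps $\sigma_{j+r}$, $\sigma_j$ and $\sigma_{j-r}$. At the middle one,

$$x_\tau\le\tau_{j+r}+\frac{\sigma_j}{\sigma_{j-r}}\,\tau_{j-r}\le10\cdot2^{-j-r}.$$

This forces $2^r\le20n/\eta$. So each segment meets only $O(\log(n/\eta))$ of the $2^h-1$ values $\sigma_j$, while the curve meets all of them. ∎
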